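# A Sharp Depth-rank Tradeoff for Stacked Kronecker-product Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Compact neural networks often replace a dense $n\times n$ matrix, $n=m^2$, by a sum of $r$ Kronecker products of $m\times m$ matrices. Stacking such layers makes them more expressive even with linear activations: Panahi, Saeedi and Arodz showed that $O(n^2/r)$ layers represent any orthogonal matrix when $2\le r\le\sqrt n$. Here, we determine the depth needed to represent all matrices, up to an additive logarithmic term. For $2\le r\le n$, every real $n\times n$ matrix is exactly a product of
$$\frac{n}{2(r-1)}+O(\log_r n)$$
real layers, and almost every matrix requires at least $n/(2(r-1))$. For even $m$, we also determine to within three layers the depth at which the products first fill an open set. The construction stores free parameters in both factors of each Kronecker product.

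## 1 Introduction

Most parameters of a language model sit in dense matrices, and factorizing these matrices is a common way to make the model smaller. Standard low-rank factorization has a cost that depth cannot repair, since a product of matrices of rank $r$ has rank at most $r$. Sums of Kronecker products, used in Shapeshifter [1], word2ket [2] and PHM layers [3], do not have this bottleneck.

The main theorem of [1] quantifies the difference. For $n=m^2$ and $2\le r\le m$, it writes every orthogonal $n\times n$ matrix as
$$\prod_{i=1}^{L}\sum_{j=1}^{r}A_{ij}\otimes B_{ij},\tag{1}$$
with $m\times m$ factors and $L=O(n^2/r)$. This allows order $n^3$ parameters for a matrix with $n^2$ entries, so it leaves open whether deep Kronecker stacks use their parameters efficiently.

We show that they do. Let $L^*(n,r)$ be the least depth at which (1), with real factors, represents every real $n\times n$ matrix. Our main result is that, for all $n=m^2\ge4$ and $2\le r\le n$,
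$$\frac{n}{2(r-1)}\;\le\;L^*(n,r)\;\le\;\frac{n}{2(r-1)}+O(\log_r n),$$
with an absolute implied constant. The ratio of the two bounds tends to one whenever $r=o(n)$. Their difference is bounded when $r\ge n^{\varepsilon}$ for a fixed $\varepsilon>0$. The upper bound includes orthogonal and singular targets. The layers are not required to be orthogonal or well conditioned.

## 2 Related Work

Apart from [1], the closest result comes from quantum circuit synthesis. Chen and Yu [4] write every unitary on $\mathbb C^m\otimes\mathbb C^m$ as a product of at most $4m-5$ controlled unitaries, or $2m-1$ when $m$ is a power of two. A controlled unitary splits into $\lceil m/(r-1)\rceil$ complex layers. For $r=o(m)$, this gives depth about $4n/(r-1)$ or $2n/(r-1)$, respectively. Block Gaussian elimination gives $n/(r-1)+O(m)$ when its pivots are invertible. We therefore do not claim the order $n/r$ for small $r$ as new. These constructions use one factor of each Kronecker product only to select a position, so they store at most about $(r-1)n$ free entries per layer. Reaching the optimal depth requires twice as many.

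Factorization length has also been studied for Toeplitz matrices [5] and for general varieties of matrices [6]. The usual method counts dimensions for the lower bound and finds a surjective differential for a generic upper bound over $\mathbb C$. Proposition 1 and Theorem 6 follow this method, with the correction for local transformations familiar from gate counting [7]. The standard passage from generic matrices to all matrices multiplies the length by about four [6]. We avoid this loss, and work over $\mathbb R$, by approximating whole families of matrices and applying Brouwer's fixed-point theorem.

Our last step uses block unitriangular matrices. Koehler, Mehta and Risteski [8] showed that four alternating factors do not suffice in general. Urschel [9] showed that six suffice for determinant one and equal blocks. Braverman, Jain and Newman [10] give a four-shear factorization of generic matrices of determinant one. We use four factors and remove their spectral obstruction by classical pole placement [11]. We also borrow limiting arguments from border complexity [12], the Cooley–Tukey factorization [13], the Vandermonde rank-extraction argument [14, 15], and the diagonal scaling of Fisher and Fuller [16]. The main new ingredients are Lemmas 5 and 7.

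## 3 Limitations of Shallow Kronecker Stacks

Throughout, $n=m^2$, $m\ge2$ and $2\le r\le n$. A *layer* is a sum of at most $r$ Kronecker products of real $m\times m$ matrices, and $\mathcal S_L$ is the set of products of $L$ layers. The identity is a layer, so these sets are nested. They are closed under transposition and under multiplication by a single Kronecker product on either side.

An invertible Kronecker product can be moved from one layer into the next without changing the result. This redundancy limits what a stack can express.

**Proposition 1** (Lower bound on depth). *The set $\mathcal S_L$ lies in a real algebraic set of dimension at most*
$$L(r-1)(2n-r-1)+2n-1.\tag{2}$$
*Consequently, almost every real matrix requires $L\ge n/(2(r-1))$, and Haar-almost every orthogonal matrix requires $L\ge (n-4)/(4(r-1))$.*

*Proof.* Rearranging entries identifies complex layers with $n\times n$ matrices of rank at most $r$ [17]. These form an irreducible variety of dimension $r(2n-r)$, in which the invertible layers are open and dense.

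The invertible Kronecker products form a group of dimension $2n-1$. Its $(L-1)$-st power acts freely on $L$-tuples of invertible layers, through the substitutions $(G_i,G_{i+1})\mapsto(G_iH,H^{-1}G_{i+1})$, and preserves their product. By the fibre dimension theorem, the Zariski closure of the set of products has dimension at most $Lr(2n-r)-(L-1)(2n-1)$, which equals (2). The same bound holds for its real points.

If $2(r-1)L\le n-1$, then (2) is less than $(n-1)^2+2n-1=n^2$. If $4(r-1)L<n-4$, then $n\ge9$ and (2) is less than $(2n^2-3n+8)/4\le n(n-1)/2$, the dimension of the orthogonal group. $\square$

## 4 Stacked Representations of Near-optimal Depth

We first collect transformations that need only logarithmic depth. We then show how both Kronecker factors can carry parameters, and use this to build off-diagonal blocks at the optimal rate. Finally, we assemble an arbitrary matrix from a bounded number of such blocks.

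We write $[k]=\{0,\dots,k-1\}$ and identify $(x,y)\in[m]^2$ with $mx+y\in[n]$. The standard basis vectors are $e_x$ and $e_{xy}=e_x\otimes e_y$, and $E_{xy}=e_xe_y^T$. The swap matrix is defined by $\Sigma e_{xy}=e_{yx}$. For $K\subseteq[m]$, let $\Pi_K=\sum_{x\in K}E_{xx}\otimes I$. We set $\lambda=\lceil\log_r m\rceil$, so that $1\le\lambda\le\frac32\log_r n$. All constants in $O(\lambda)$ are absolute.

**Definition 2** (Cost of a family). *A family is a continuous map from a compact metric space to $\mathbb R^{n\times n}$. It has cost at most $L$ if it is a uniform limit of families whose values are products of at most $L$ layers.*

The cost of a pointwise product is at most the sum of the costs. Transposition and uniform limits preserve a bound on the cost.

### 4.1 Transformations of Logarithmic Depth

**Lemma 3** (Inexpensive matrices). *Let $f:[m]\to[m]$ be any function.*

*(a) For any $m\times m$ matrix $R$, we have $\sum_xE_{xx}\otimes R^{f(x)}\in\mathcal S_\lambda$. The shear permutations $(x,y)\mapsto(x,y\pm f(x))$ and $(x,y)\mapsto(x\pm f(y),y)$, taken modulo $m$, lie in $\mathcal S_\lambda$.*

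*(b) For real $a,b$, we have $aI+b\Sigma\in\mathcal S_{4\lambda+1}$.*

*(c) If every nonzero row and column of $M$ has an index of the form $(x,f(x))$, then $I+M\in\mathcal S_{2\lambda+1}$.*

*(d) If $u=u_1\otimes u_2$ with $u_1,u_2\in\mathbb R^m$, then $I+uv^T\in\mathcal S_{4\lambda+7}$ for every $v\in\mathbb R^n$.*

*Proof.* (a) Write $f(x)=\sum_{d<\lambda}f_d(x)r^d$ in base $r$. The matrix equals
$$\prod_{d<\lambda}\ \sum_{a<r}\Big(\sum_{x:f_d(x)=a}E_{xx}\Big)\otimes R^{ar^d}.$$
For shears, take $R$ to be a cyclic shift, exchanging the roles of the two factors if needed.

(b) Two shears change the coordinates to $z=(x+y)\bmod m$ and $w=(y-\lfloor z/2\rfloor)\bmod m$. In these coordinates, the swap fixes $z$ and sends $w$ to $(z\bmod2)-w$. Thus $aI+b\Sigma$ becomes a sum of two Kronecker products, one for each parity of $z$.

(c) One shear conjugates $I+M$ to a layer $I+M'\otimes E_{00}$.

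(d) We may assume $u\neq0$ and, after conjugating by a Kronecker product, that $u=e_{00}$. Write $v^T=\sum_xe_x^T\otimes e_x^TV$ and put $N(V)=e_{00}\sum_{x\ne0}e_x^T\otimes e_x^TV$. By (c), $I+N(I)\in\mathcal S_{2\lambda+1}$. For invertible $V$,
$$I+N(V)=G^{-1}(I+N(I))G,\qquad G=E_{00}\otimes I+(I-E_{00})\otimes V,$$
and both $G$ and $G^{-1}$ are layers. For general $V$, choose $a\ne0$ with $V+aI$ invertible. Since $N(\cdot)e_{00}=0$,
$$I+e_{00}v^T=(I+N(V+aI))\,(I+N(-aI))\,(I+E_{00}\otimes E_{00}V).\qquad\square$$

Logarithmic depth is also enough to remove the degeneracies that obstruct elimination.

**Lemma 4** (General position). *Let $W\in\mathbb R^{n\times n}$ have rank $\rho$, and let $0\le2p\le\rho$. Then $W=GW'G'$, where $G,G'\in\mathcal S_{5\lambda+1}$ are invertible and:*

*(i) the first $\rho$ leading principal minors of $W'$ are nonzero;*

*(ii) the leading $p\times p$ block $P$ of $W'$, and its Schur complement $Q$ in the leading $2p\times2p$ block, each have $p$ distinct real eigenvalues.*

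*Proof.* Let $\zeta$ be a primitive $n$-th root of unity, $\Phi=(\zeta^{zz'})_{z,z'\in[n]}$ and $\Phi_m=(\zeta^{mxx'})_{x,x'\in[m]}$. The Cooley–Tukey identity
$$\Phi=\Sigma\,(I\otimes\Phi_m)\,\operatorname{diag}(\zeta^{xy})_{(x,y)}\,(\Phi_m\otimes I)$$
and the proof of Lemma 3 show that $\Phi$ is a product of $5\lambda+1$ complex layers. The same holds for $\Phi^{-1}=\overline\Phi/n$. The matrix $\Gamma_t=\operatorname{diag}(t^z)_{z\in[n]}$ is a single Kronecker product.

Let $M$ be an $n\times k$ matrix of rank $k$. By the Cauchy–Binet formula, the top $k$ rows of $\Phi\Gamma_tM$ have determinant
$$\sum_{X\subseteq[n],\,|X|=k}t^{\sum_{z\in X}z}\,\det\Phi[[k],X]\,\det M[X,:].$$
The minors of $\Phi$ here are nonzero Vandermonde determinants. Exactly one row basis of $M$ has minimum index sum, because a matroid with distinct weights has a unique minimum basis. So this polynomial in $t$ is nonzero.

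Fix $k\le\rho$. Apply this fact to $k$ independent columns of $W$, and then to the transpose of the top $k$ rows of $\Phi\Gamma_tW$. We obtain nonzero $t,t'$ for which the $k$-th leading minor of $\Phi\Gamma_tW\Gamma_{t'}\Phi$ is nonzero.

Now let $G,G'$ be products of $5\lambda+1$ layers whose Kronecker factors have indeterminate entries. We have shown that the first $\rho$ leading minors of $\operatorname{adj}(G)W\operatorname{adj}(G')$ are nonzero polynomials, as are $\det G$ and $\det G'$. A real point at which none of them vanishes gives (i).

By (i), all leading minors of $P$ and $Q$ are nonzero. Replace $W'$ by $\Gamma_tW'$ for small $t>0$, and absorb $\Gamma_t^{-1}$ into $G$. This preserves (i). It replaces $P$ and $Q$ by $\Gamma P$ and $t^p\Gamma Q$, where $\Gamma=\operatorname{diag}(1,t,\dots,t^{p-1})$. If $\mu_0=1,\mu_1,\dots,\mu_p$ are the leading minors of $P$, then
$$\det(\xi I-\Gamma P)=\sum_{k=0}^p(-1)^kt^{k(k-1)/2}(\mu_k+O(t))\,\xi^{p-k}.$$
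For $z\in[p]$, substitute $\xi=t^z\xi'$. The terms of lowest order in $t$ are those with $k=z$ and $k=z+1$. Their sum has the simple root $\xi'=\mu_{z+1}/\mu_z$, so $\Gamma P$ has a real eigenvalue $t^z(\mu_{z+1}/\mu_z+o(1))$. These $p$ eigenvalues are distinct for small $t$. The same argument applies to $Q$. $\square$

### 4.2 Using Both Kronecker Factors

Near the identity, a stack behaves like $I+\sum_sA_s\otimes B_s$. Varying both factors is then wasteful, because the direction $A_s\otimes B_{s'}$ arises twice, once from varying $B_s$ and once from varying $A_{s'}$. We separate the two copies by a drift that accumulates along the stack. A separate term for the drift would use up the only free term when $r=2$. The next lemma merges the drift with a term that carries parameters.

Let $C,D$ be $m\times m$ matrices with $C^2=D^2=0$, and put $Z=C\otimes D$. Let a finite set $S$ be split into nonempty *groups* $S_1,\dots,S_g$ of size at most $r-1$. Number the elements within each group starting from 1, and let $s_\ell$ be the first element of $S_\ell$. For tuples $A=(A_s)_{s\in S}$ and $B=(B_s)_{s\in S}$ of $m\times m$ matrices, define the bilinear map
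$$\Psi(A,B)=\sum_{\ell=1}^g\Big[(I+(\ell-1)Z)\Big(\sum_{s\in S_\ell}A_s\otimes B_s\Big)(I-\ell Z)-A_{s_\ell}C\otimes DB_{s_\ell}\Big].\tag{3}$$

**Lemma 5** (Drift at the price of two layers). *For each $0<\kappa<1$ there is a polynomial map $F_\kappa(\eta,A,B)$, with values in $\mathcal S_{g+2}$, such that as $\eta\to0$,*
$$F_\kappa(\eta,A,B)=I+\eta^2\big(\Psi(A,B)+O(\kappa)\big)+O_\kappa(\eta^3).$$
*The error bounds are uniform for bounded $A,B$, and also hold for derivatives in $A,B$.*

*Proof.* Put $a_\ell=A_{s_\ell}\otimes D$, $b_\ell=C\otimes B_{s_\ell}$ and $M_\ell=\sum_{s\in S_\ell}A_s\otimes B_s$. Define the layers
$$\begin{aligned}G_\ell&=I+(C+\eta\kappa^{\ell}A_{s_\ell})\otimes(D+\eta\kappa^{-\ell}B_{s_\ell})+\eta^2\sum_{s\in S_\ell\setminus\{s_\ell\}}A_s\otimes B_s\\&=I+Z+\eta(\kappa^\ell a_\ell+\kappa^{-\ell}b_\ell)+\eta^2M_\ell,\end{aligned}$$
and set
$$F_\kappa=\Big(I-\eta\sum_\ell\kappa^\ell a_\ell\Big)\,G_1\cdots G_g\,\Big(I-gZ-\eta\sum_\ell\kappa^{-\ell}b_\ell\Big).$$
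The outer factors have the forms $I+X\otimes D$ and $I+C\otimes Y$, so they are layers too.

Since $C^2=D^2=0$, the matrix $Z$ annihilates $Z$, $a_\ell$ and $b_\ell$ on both sides, and $a_\ell a_j=b_\ell b_j=0$. Hence the constant term in $\eta$ is $(I+Z)^g(I-gZ)=I$, and the linear terms cancel.

In the quadratic term, $M_\ell$ contributes $(I+(\ell-1)Z)M_\ell(I-\ell Z)$. In the product $a_\ell b_j$, each factor can come from an outer or an inner layer. The four choices give the coefficient $\kappa^{\ell-j}(1-1-1+\mathbf 1_{\ell<j})$. The product $b_ja_\ell$ has coefficient $\kappa^{\ell-j}\mathbf 1_{j<\ell}$. Together these products contribute
$$-\sum_\ell a_\ell b_\ell+\sum_{\ell>j}\kappa^{\ell-j}(b_ja_\ell-a_\ell b_j).$$
The first sum is the last term of (3), and the second is $O(\kappa)$. $\square$

This already shows that Proposition 1 is nearly exact locally.

**Theorem 6** (Depth needed to fill an open set). *Let $m$ be even and $g=\lceil n/(2(r-1))\rceil$. The least $L$ for which $\mathcal S_L$ has nonempty interior satisfies $g\le L\le g+3$.*

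*Proof.* The lower bound is Proposition 1. For the upper bound, let $D=\sum_{i<m/2}E_{i+m/2,\,i}$ and $C=\epsilon D$. Split $S=[m/2]\times[m]$ into $g$ groups, and put $A^0_s=B^0_s=E_s$. For $1\le d<r$, let $H_d$ be the sum of $DE_s$ over all $s$ numbered $d$. Consider the linear map
$$\Lambda_\epsilon(X,Y,Y')=\Psi(X,B^0)+\Psi(A^0,Y)+\sum_dH_d\otimes Y'_d.$$
Let $\mathcal U$ be spanned by all $E_s\otimes M$ and $M\otimes E_s$, with $s\in S$ and $M$ arbitrary. The matrices $DE_s\otimes DE_{s'}$ form a basis modulo $\mathcal U$. The range of $\Lambda_0$ contains $\mathcal U$ and every $H_d\otimes DE_{s'}$.

For $s\in S_\ell$ and $s'\in S_{\ell'}$, take $Y_s=E_{s'}/\epsilon$ and $X_{s'}=-E_s/\epsilon$, with all other variables zero. As $\epsilon\to0$, the value of $\Lambda_\epsilon$ converges to a matrix congruent to $(\ell-\ell')DE_s\otimes DE_{s'}$ modulo $\mathcal U$. This gives the basis elements with $\ell\ne\ell'$. Each basis element with $\ell=\ell'$ is the only such summand of some $H_d\otimes DE_{s'}$. Thus the range of $\Lambda_\epsilon$ contains matrices that converge to a spanning set, and $\Lambda_\epsilon$ is onto for some $\epsilon>0$.

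Fix this $\epsilon$. The map $F_\kappa(\eta,A,B)\,(I+\eta^2\sum_dH_d\otimes Y'_d)$ takes values in $\mathcal S_{g+3}$. Its derivative in $(A,B,Y')$ at $(A^0,B^0,0)$ is $\eta^2(\Lambda_\epsilon+O(\kappa)+O_\kappa(\eta))$. This is onto if first $\kappa$ and then $\eta>0$ are small, so the image contains an open set. $\square$

To reach all matrices, we need a global version. For disjoint $K,J\subseteq[m]$, let $\mathcal N(K,J)$ be the space of matrices supported on rows $K\times[m]$ and columns $J\times[m]$. It has dimension $|K||J|n$, and the product of any two of its elements is zero.

**Lemma 7** (Off-diagonal blocks at the optimal rate). *For any $m\ge2$ and disjoint $K,J\subseteq[m]$, every family with values in $I+\mathcal N(K,J)$ has cost at most*
$$\frac{|K||J|}{2(r-1)}+O(\lambda).$$

*Proof.* It suffices to treat nonempty $K,J$ with $|K|$ even. Transposition then covers even $|J|$. If both sizes are odd, $K\times J$ splits into two rectangles with an even side and one cell, and a cell requires one layer $I+E_{kj}\otimes Y$.

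*Step 1: extracting a block.* Put $T=I+\frac12\Sigma$, so that $T^{-1}=\frac43(I-\frac12\Sigma)$, and define
$$\beta(M)=\Pi_KT^{-1}MT\,\Pi_J\in\mathcal N(K,J).$$
We will use the following rule.

> $(*)$ If families $F_\epsilon$ with values in $\mathcal S_L$ satisfy $F_\epsilon=I+\epsilon\psi+o(\epsilon)$ uniformly as $\epsilon\downarrow0$, then $I+\beta(\psi)$ has cost at most $L+8\lambda+2$.

To prove it, let $\Delta=\delta\otimes I$, where $\delta$ is diagonal with entries $\epsilon^{-1/2}$ on $K$, $\epsilon^{1/2}$ on $J$, and $1$ elsewhere. Conjugation by $\Delta$ multiplies the $(K,J)$ block by $\epsilon^{-1}$ and every other entry by at most $\epsilon^{-1/2}$. Hence $\Delta T^{-1}F_\epsilon T\Delta^{-1}\to I+\beta(\psi)$ uniformly, and Lemma 3(b) bounds the depth.

*Step 2: a linear space of blocks.* Split $K$ into equal halves $K_0,K_1$. Let $x\mapsto\bar x$ be a permutation of $[m]$ that acts on $K$ as an involution exchanging $K_0$ and $K_1$, and on $J$ as a single cycle. Set
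$$C=\sum_{i\in K_0}E_{\bar ii},\quad D=C^T,\quad S=K_0\times J,\quad A^0_{(i,j)}=E_{ij},\quad B^0_{(i,j)}=E_{\bar i\bar j}.$$
Then $Ze_{xy}=e_{\bar x\bar y}$ for $(x,y)\in K_0\times K_1$, and $Ze_{xy}=0$ otherwise.

If $|J|\ge2$, color $J$ with three colors so that $j$ and $\bar j$ always get different colors. If $|J|=1$, use one color. Split $S$ into groups of size at most $r-1$ so that, within a group, all second coordinates have the same color. This can be done with
$$g\le\frac{|K||J|}{2(r-1)}+3$$
groups. For $1\le d<r$, let $H_d$ be the sum of $E_{\bar ij}$ over all $(i,j)\in S$ numbered $d$. Define $\tau$ on $K\times J$ by $\tau(i,j)=\tau(\bar i,\bar j)=\ell-1$ for $(i,j)\in S_\ell$. The coloring ensures that
$$\tau(i,j)\ne\tau(k,j)\quad\text{for }i\in K_0,\ k\in K_1,\ j\in J,\quad\text{if }|J|\ge2.\tag{4}$$

Consider the linear map
$$\Lambda(X,Y,Y')=\beta\Big(\Psi(X,B^0)+\Psi(A^0,Y)+\sum_dH_d\otimes Y'_d\Big).$$
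We claim that $I+\Lambda(X,Y,Y')$ has cost at most $g+O(\lambda)$ whenever $X,Y,Y'$ vary continuously over a compact metric space. For fixed $t>0$, multiply the following three families.

- The family $I+\beta\big(\Psi(tA^0+X/t,\ tB^0+Y/t)\big)$ has cost at most $g+O(\lambda)$. This follows from Lemma 5 and $(*)$ with $\epsilon=\eta^2$, followed by the limit $\kappa\to0$.
- The constant family $I-t^2\beta(\Psi(A^0,B^0))$ has cost $O(\lambda)$ by $(*)$ and Lemma 3(c), because
$$\Psi(A^0,B^0)=\sum_{(i,j)\in S}\big(e_{i\bar i}+\tau(i,j)e_{\bar ii}\big)e_{j\bar j}^T.$$
- The family $I+\beta(\sum_dH_d\otimes Y'_d)$ has cost $O(\lambda)$ by $(*)$, because $I+\epsilon\sum_dH_d\otimes Y'_d$ is a layer.

The blocks add under multiplication. By bilinearity, the product is $I+\Lambda(X,Y,Y')+t^{-2}\beta(\Psi(X,Y))$. Letting $t\to\infty$ proves the claim.

*Step 3: surjectivity.* It remains to show that the range $\mathcal V$ of $\Lambda$ is all of $\mathcal N(K,J)$. A linear right inverse of $\Lambda$ then supplies continuous $X,Y,Y'$ for any given family.

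Put $p_{xy}=\Pi_KT^{-1}e_{xy}$ and $q_{xy}=\Pi_JTe_{xy}$, so that $\beta(e_{xy}e_{zw}^T)=p_{xy}q_{zw}^T$. The vector $p_{xy}$ vanishes unless one of its indices lies in $K$, and likewise for $q_{xy}$ and $J$. Moreover,
$$p_{xk}=-\tfrac12p_{kx}\quad(k\in K,\ x\notin K),\qquad q_{yj}=\tfrac12q_{jy}\quad(j\in J,\ y\notin J).\tag{5}$$
Since $T$ is invertible, it follows that $\mathcal N(K,J)$ is the sum over $y\in[m]$ of the spaces
$$\mathcal N_y=\operatorname{span}\{p_{kx}q_{jy}^T:\ k\in K,\ x\in[m],\ j\in J\}.$$
We prove $\mathcal N_y\subseteq\mathcal V$ first for all $y\notin K_1$, and then for $y\in K_1$. Fix $y$, and let $i\in K_0$, $k\in K_1$, $j\in J$ and $x\in[m]$.

Take $Y_{(i,j)}=E_{xy}$ and all other variables zero. Since $E_{ij}C=0$, formula (3) gives $\Psi(A^0,Y)=(I+\tau(i,j)Z)e_{ix}e_{jy}^T$. Thus $\mathcal V$ contains
$$p_{ix}q_{jy}^T\quad(x\notin K_1),\qquad\big(p_{ik}+\tau(i,j)p_{\bar i\bar k}\big)q_{jy}^T.\tag{6}$$

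Next, put $(w,j^*)=(j,y)$ if $y\in J$, and $(w,j^*)=(y,j)$ otherwise. By (5), $q_{wj^*}$ is a nonzero multiple of $q_{jy}$. For the $s$ with $B^0_s=E_{kj^*}$, take $X_s=E_{xw}$ and all other variables zero. The main term of (3) is then $(I+\tau(k,j^*)Z)e_{xk}e_{wj^*}^T$. The last term of (3) vanishes unless $y\in K_1$ and $s$ is first in its group. In that case it is $-e_{x\bar k}e_{\bar yj}^T$, whose image under $\beta$ lies in $\mathcal N_{\bar y}$. That space is already known to lie in $\mathcal V$, since $\bar y\in K_0$. Thus $\mathcal V$ contains
$$p_{xk}q_{jy}^T\quad(x\notin K_0),\qquad\big(p_{ik}+\tau(k,j^*)p_{\bar i\bar k}\big)q_{jy}^T.\tag{7}$$

By (5), the first lists in (6) and (7) give all generators of $\mathcal N_y$ except those whose $p$-index lies in $K_0\times K_1$ or $K_1\times K_0$. For these, fix $k$, and call $(i,j)\in S$ *exceptional* if $\tau(i,j)=\tau(k,j^*)$. For a nonexceptional pair, subtracting the last matrices of (6) and (7) gives $p_{\bar i\bar k}q_{jy}^T\in\mathcal V$.

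All exceptional pairs lie in one group. Indeed, if $y\in J$ or $|J|=1$, then $j^*$ does not depend on $j$. In the remaining case $j^*=j$, and (4) shows that there are no exceptional pairs. Now $\mathcal V$ also contains
$$\beta(H_d\otimes E_{\bar ky})=\sum_{(i,j)\text{ numbered }d}p_{\bar i\bar k}\,q_{jy}^T.$$
At most one summand is exceptional, so every summand lies in $\mathcal V$. Hence $p_{\bar i\bar k}q_{jy}^T\in\mathcal V$ for all $(i,j)$, and (6) gives $p_{ik}q_{jy}^T\in\mathcal V$. This proves $\mathcal N_y\subseteq\mathcal V$. $\square$

### 4.3 Exact Representation of Every Matrix

Lemma 7 has a logarithmic overhead, so we apply it only a bounded number of times, to blocks that together have at most $n^2$ entries. It provides approximations, but these are uniform over families, and that is enough to obtain an exact result.

**Theorem 8** (Depth-rank tradeoff). *Let $n=m^2$, $m\ge2$ and $2\le r\le n$. Let $W\in\mathbb R^{n\times n}$ have rank $\rho$, and put $c=\lceil\rho/m\rceil$. Then $W$ has a representation (1) with real $m\times m$ factors and*
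$$L\le\frac{c(2m-c)}{2(r-1)}+O(\log_r n)\le\frac{n}{2(r-1)}+O(\log_r n).$$
*The implied constant is absolute.*

*Proof.* The zero matrix is a layer, so assume $\rho\ge1$. Put $h=\lfloor(c-1)/2\rfloor$ and $p=hm$, so that $2p<\rho$. At the price of $O(\lambda)$ layers, we may assume that $W$ itself satisfies (i) and (ii) of Lemma 4. Let $V$ range over a small compact neighborhood $\Omega$ of $W$ in the manifold of real matrices of rank $\rho$. We factor $V$ continuously.

*Step 1: elimination.* Consider the consecutive intervals
$$J_1=[2h],\qquad J_2=[c-1]\setminus[2h],\qquad J_3=\{c-1\}.$$
Here $|J_2|\le1$, and empty intervals are skipped. Let $K_i$ consist of the elements of $[m]$ after $J_i$. Block elimination with pivots indexed by $J_i\times[m]$ gives
$$V=F_1F_2F_3\,(V_1\oplus V_2\oplus V_3\oplus0)\,F'_3F'_2F'_1,\tag{8}$$
with $F_i\in I+\mathcal N(K_i,J_i)$ and $F'_i\in I+\mathcal N(J_i,K_i)$.

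To justify (8), note that the first two pivots are invertible by (i). The remaining Schur complement has rank $\rho-(c-1)m$, and by (i) so does its leading $m\times m$ block $V_3$. Eliminating with the pseudoinverse of $V_3$ therefore leaves zero outside that block. The pseudoinverse is continuous at constant rank, so all factors are continuous on $\Omega$.

The six rectangles in (8) have total area
$$2\sum_i|K_i||J_i|=m^2-(m-c)^2-\sum_i|J_i|^2\le c(2m-c)-4h^2.\tag{9}$$
We write the middle factor as $(V_1\oplus I)\,\Theta(V)$, where $\Theta(V)=I_{2p}\oplus V_2\oplus V_3\oplus0$. The matrix $\Theta(V)$ has rank $\rho$. It is a product of two layers, one inserting $V_2$ and the other equal to $\Pi_{[c-1]}+E_{c-1,c-1}\otimes V_3$.

*Step 2: four blocks for the large pivot.* Skip this step if $h=0$. Let $P$ be the leading $p\times p$ block of $V_1$, and let $Q$ be its Schur complement in $V_1$. At $V=W$, both $P$ and $Q^{-1}$ have distinct real eigenvalues. Choose a real $\theta$ so that $u=(1,\theta,\dots,\theta^{p-1})^T$ is orthogonal to none of their left eigenvectors. Then the Krylov matrix
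$$\mathcal K(M)=[\,u,\ Mu,\ \dots,\ M^{p-1}u\,]$$
is invertible for $M=P$ and $M=Q^{-1}$. After shrinking $\Omega$, this holds for all $V\in\Omega$.

For $v\in\mathbb R^p$,
$$\det(\xi I-P-uv^T)=\det(\xi I-P)-v^T\operatorname{adj}(\xi I-P)\,u.$$
The last term depends linearly on $v$ and has degree less than $p$ in $\xi$. If it vanishes identically, then $v^TP^ju=0$ for all $j\ge0$, so $v=0$. Hence there is a unique $v$, continuous in $V$, for which $P'=P+uv^T$ has the characteristic polynomial of $Q^{-1}$. In particular, $P'$ is invertible. The update does not change the Krylov subspaces generated by $u$, so $\mathcal K(P')$ is invertible as well. Put
$$X=\mathcal K(P')\,\mathcal K(Q^{-1})^{-1},\qquad Y=(Q^{-1}-I)X^{-1}.$$
In their Krylov bases, $P'$ and $Q^{-1}$ are the same companion matrix. Therefore $P'=XQ^{-1}X^{-1}$, which gives $I+XY=P'$ and $I+YX=Q^{-1}$.

Write $\mathsf U(X)=\begin{bmatrix}I&X\\0&I\end{bmatrix}$ and $\mathsf L(Y)=\begin{bmatrix}I&0\\Y&I\end{bmatrix}$. The product $\mathsf U(X)\mathsf L(Y)$ has leading block $P'$ and Schur complement
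$$I-Y(I+XY)^{-1}X=(I+YX)^{-1}=Q.$$
The matrix $(P'P^{-1}\oplus I)V_1$ has the same leading block and Schur complement. Comparing their block LDU factorizations gives continuous $X',Y'$ with
$$V_1=\big((I-uv^TP'^{-1})\oplus I\big)\,\mathsf L(Y')\,\mathsf U(X)\,\mathsf L(Y)\,\mathsf U(X').\tag{10}$$

Extend these factors by the identity to size $n$. The vector $u$, padded with zeros, is the Kronecker product of $(\theta^{mx}\mathbf 1_{x<h})_{x\in[m]}$ and $(\theta^y)_{y\in[m]}$. So the first factor lies in $\mathcal S_{4\lambda+7}$ by Lemma 3(d). Each of the other four has the form covered by Lemma 7, with a rectangle of area $h^2$.

*Step 3: from approximation to equality.* By (9), the at most ten rectangles in (8) and (10) have total area at most $c(2m-c)$. Replace the corresponding factors by their approximations from Lemma 7, and keep the other factors exact. We obtain continuous maps $\phi_\nu:\Omega\to\mathcal S_L$, with
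$$L\le\frac{c(2m-c)}{2(r-1)}+O(\lambda),$$
such that $\phi_\nu(V)\to V$ uniformly as $\nu\to\infty$. Each $\phi_\nu(V)$ contains the factor $\Theta(V)$, so its rank is at most $\rho$. For large $\nu$, its rank is exactly $\rho$ throughout $\Omega$.

Take a chart of the rank-$\rho$ manifold in which $W$ is the origin, and a closed ball $\mathcal B\subseteq\Omega$ centered there. For large $\nu$, the set $\phi_\nu(\mathcal B)$ lies in the chart, and $z\mapsto z-\phi_\nu(z)$ maps $\mathcal B$ continuously into itself. By Brouwer's theorem, this map has a fixed point, at which $\phi_\nu(z)=0$. Thus $W\in\mathcal S_L$. Finally, $c(2m-c)\le m^2=n$ and $\lambda=O(\log_r n)$. $\square$

**Corollary 9.** *Uniformly over $n=m^2\ge4$ and $2\le r\le n$,*
$$0\le L^*(n,r)-\frac{n}{2(r-1)}=O(\log_r n).$$
*The least depth that represents every orthogonal matrix is $\Theta(n/r)$. For $1\le c\le m$, the least depth that represents every real matrix of rank at most $cm$ is $c(2m-c)/(2(r-1))+O(\log_r n)$.*

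*Proof.* Theorem 8 gives the upper bounds, and Proposition 1 gives the first two lower bounds. Matrices of rank $cm$ form a manifold of dimension $nc(2m-c)$. Comparing this with (2) gives $2(r-1)L\ge c(2m-c)-2$. $\square$

## 5 Conclusion

For $n=m^2$ and $2\le r\le n$, a linear stack of $r$-term Kronecker layers represents every real matrix at depth $n/(2(r-1))+O(\log_r n)$. This is within an additive logarithmic term of the dimension count. The resulting stack has $\frac{r}{r-1}n^2+O(rn\log_r n)$ parameters, compared with the $O(n^3)$ bound of [1].

Some questions remain. We do not know whether the logarithmic term can be replaced by a constant, as it can in Theorem 6, and we have not optimized its coefficient. For orthogonal targets alone, our bounds on the leading constant differ by a factor of two. The proof also uses extreme rescalings, so it gives no guarantee on the conditioning of the layers or on finding them by training.
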